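# Where Must Valiant's Learner Query?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Valiant's 1984 model, a learner sees positive examples, asks membership queries, and may not output false positives. Hanneke, Mehrotra, Velegkas, and Zampetakis recently showed that halfspaces are learnable in this model over $\mathbb R^d$ but not over the Boolean cube. We keep the examples on $\{\pm1\}^d$, confine the queries to a set $Q$, and ask: *Which sets $Q$ suffice?*

For convex $Q$, we determine the cost of learning up to polynomial factors. It is the number of vertices needed to fit a polytope between the cube and $Q$, maximized over affine sections. For the box $[-R,R]^d$ this number is $e^{\Theta(d/R^2)}$ up to $\mathrm{poly}(d)$ factors, so halfspaces are learnable exactly when $R=\Omega(\sqrt{d/\log d})$. The proof uses a bound on approximating symmetric polytopes by polytopes with few vertices.

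We also settle the case where each coordinate of a query comes from an alphabet of bounded size. Here the threshold is different: the alphabet must contain a pair $\pm R$ with $R=\Omega(\sqrt d)$, and this is enough. Thus three symbols never suffice, while four can. Finally, we extend the result for boxes to real-valued examples.

## 1 Introduction

The learner in Valiant's original model [Val84] receives positive examples and may ask membership queries. It must cover most of the example distribution without accepting any negative point. Hanneke, Mehrotra, Velegkas, and Zampetakis [HMVZ26] characterized this model on finite domains and found a sharp contrast for halfspaces. Over $\mathbb R^d$ they are learnable at cost $\mathrm{poly}(d)$. Over the Boolean cube, a much smaller domain, they are not.

Passing to the cube restricts the examples, which can only help, and it restricts the queries. To isolate the second effect, we make the query region a parameter. Throughout, $d\ge2$ and $X=\{\pm1\}^d$.

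**Definition 1 (Valiant's Model with a Query Region).** Let $X\subseteq Q\subseteq\mathbb R^d$. The target is $\{\ell\ge0\}$ for an unknown real affine function $\ell$. The learner receives independent examples from an unknown distribution $\mathcal D$ on $X\cap\{\ell\ge0\}$, and may ask whether $\ell(z)\ge0$ for any $z\in Q$. With probability at least $1-\delta$, it must output a set $H\subseteq X$ with
$$H\subseteq\{\ell\ge0\}\qquad\text{and}\qquad \mathcal D(H)\ge1-\varepsilon .$$
We write $\mathrm{cost}(Q)$ for the least total number of examples and queries of such a learner when $\varepsilon=\delta=1/8$. A sequence $(Q_d)$ *suffices* if $\mathrm{cost}(Q_d)\le\mathrm{poly}(d)$.

All our learners depend polynomially on $1/\varepsilon$ and $1/\delta$, so fixing these parameters loses nothing. As in [HMVZ26], running time is not counted.

The query region is a natural resource. An expert or an experiment may be unable to label inputs far from the data [BL92], and an interface may accept only a few values per feature. It is known that $Q=\mathbb R^d$ suffices and that $Q=X$ does not. We study everything in between:

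> *How far outside the cube must Valiant's learner query, and how many values must a query use?*

### 1.1 Our Results

#### 1.1.1 Characterization for Convex Query Regions

A learner can certify many points at once by finding a few positive points whose convex hull contains them. The following parameter measures how many points this takes inside the worst affine subspace.

**Definition 2 (Enclosure Number).** $N(Q)$ is the least integer such that, for every affine subspace $A$, there is a set $Y\subseteq Q\cap A$ with
$$|Y|\le N(Q)\qquad\text{and}\qquad X\cap A\subseteq\mathrm{conv}(Y).$$

Taking $Y=X\cap A$ shows that $N(Q)\le2^d$.

**Theorem 1.1 (Characterization).** *Let $Q\supseteq X$.*

1. *$\mathrm{cost}(Q)=\Omega(N(Q)/d^2)$.*
2. *If $Q\subseteq[-R,R]^d$ is convex, then a deterministic algorithm labels all of $X$ correctly using no examples and $O(d\,N(Q)+d^3\log(dR))$ queries in $Q$.*

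So for convex regions with $\log R\le\mathrm{poly}(d)$, learning in Valiant's model and exact learning from queries alone cost the same up to a $\mathrm{poly}(d)$ factor.

The sections cannot be dropped from Definition 2. The simplex $Q=\{x: x_i\ge-1\ \forall i,\ \sum_ix_i\le d\}$ encloses the cube with $d+1$ vertices. For even $d$, however, its section by the equations $x_{2i-1}=-x_{2i}$ is itself a cube. Hence $N(Q)\ge2^{d/2}$.

#### 1.1.2 The Threshold for Boxes

**Theorem 1.2 (Boxes).** *There is an absolute constant $C$ such that, for every $R\ge1$,*
$$\Omega\big(e^{d/(2R^2)}/d^2\big)\ \le\ \mathrm{cost}\big([-R,R]^d\big)\ \le\ O\big(d^2e^{Cd/R^2}+d^3\log d\big).$$
*In particular, the boxes $[-R_d,R_d]^d$ suffice if and only if $R_d=\Omega(\sqrt{d/\log d})$.*

The upper bound requires enclosing every section of the cube. We obtain it from a purely geometric statement.

**Theorem 1.3 (Few Facets Give Small Enclosures).** *Let $a_1,\dots,a_m$ be linear forms on a space of dimension $n\ge1$, and suppose $B=\{u:|a_i(u)|\le1\ \forall i\}$ is bounded. For every $R\ge1$, there is $Y\subseteq RB$ with $B\subseteq\mathrm{conv}(Y)$ and $|Y|=O(n\,e^{54m/R^2})$.*

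For general symmetric bodies, Barvinok [Bar14] obtains $e^{O(n\log R/R^2)}$ vertices when $2\le R\le\sqrt n$. That bound would give Theorem 1.2 only from $R=\Omega(\sqrt d)$ onward. Theorem 1.3 removes the logarithm when $m=O(n)$, and the cube shows that its exponent is optimal up to a constant.

#### 1.1.3 The Threshold for Alphabets

An *alphabet* is a compact set $\Gamma\subseteq\mathbb R$ containing $\pm1$. Its *reach* is
$$R(\Gamma)=\max\{a: a\in\Gamma\text{ and }-a\in\Gamma\}.$$

**Theorem 1.4 (Alphabets).**

1. *For every alphabet $\Gamma$ of reach $R$,*
$$\Omega\big(e^{\lfloor d/2\rfloor/(2R^2)}/d^2\big)\ \le\ \mathrm{cost}(\Gamma^d)\ \le\ \mathrm{poly}(d)\,e^{O(d\log(2R)/R^2)}.$$
2. *If the alphabets $\Gamma_d$ have bounded size, then the sets $(\Gamma_d)^d$ suffice if and only if $R(\Gamma_d)=\Omega(\sqrt d)$.*

An alphabet with three symbols has reach $1$, so its cost is exponential however large the third symbol is. The four symbols $\{\pm1,\pm\sqrt d\}$ suffice. Together, Theorems 1.2 and 1.4 show that restricting to boundedly many symbols increases the required reach by a factor of order exactly $\sqrt{\log d}$.

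#### 1.1.4 Extension to Real-Valued Examples

**Theorem 1.5 (The Solid Cube).** *Let $R\ge5$, and allow $\mathcal D$ to be any distribution on $[-1,1]^d\cap\{\ell\ge0\}$. There is a deterministic learner that queries only in $[-R,R]^d$, never outputs a false positive, and covers mass at least $1-\varepsilon$ with probability at least $1-\delta$. For some $F=\mathrm{poly}(d)\,e^{O(d/R^2)}$, it uses*
$$F\log\tfrac2{\varepsilon\delta}\ \text{ queries}\qquad\text{and}\qquad \tfrac F\varepsilon\,\mathrm{polylog}\tfrac2{\varepsilon\delta}\ \text{ examples}.$$

Distributions on $X$ are a special case, so the threshold remains $\Theta(\sqrt{d/\log d})$.

### 1.2 Technical Overview

**Challenge I: A halfspace can hide a subspace.** A natural plan is to find one negative point and then recover $\ell$ by binary search. But the coefficients of $\ell$ may have unrelated scales. A single halfspace can then make all answers outside a chosen affine subspace uninformative. This is why sections enter Theorem 1.1. Inside the subspace, we show that a learner's examples and queries must surround every point it usually accepts. Sampling them produces an enclosure. Conversely, one enclosure lets us label every point outside a subspace of smaller dimension.

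**Challenge II: Sections have no product structure.** Random vertices of a large box enclose the cube, but they do not lie in a given section. We instead sample from the density proportional to $\prod_i\cos^2(\pi a_i(u)/2)$ on the section. Under this density, shifting a symmetric convex set by a vector in $tB$ loses only a factor $e^{-O(mt^2)}$ of its mass. This is the behavior of a Gaussian, although the density is supported inside $B$.

**Challenge III: Alphabets are not convex.** Binary search is unavailable. The symbols $\pm1,\pm R$ do allow approximate comparisons between examples, and a rank bound shows when these force a new label. For the lower bound, we construct a section in which every legal query acts as a signed combination of boundedly many Reed–Solomon codewords. Such a query can help to enclose only those codewords.

### 1.3 Takeaways, Discussion, and Open Problems

The contrast between the cube and $\mathbb R^d$ is part of a continuous trade-off. Enlarging the cube by any constant factor leaves the cost exponential. Polynomial cost begins when queries may be roughly $\sqrt d$ times larger than the data, in both directions. Three questions remain.

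**Open Problem 1.** How many symbols are needed to learn with reach $O(\sqrt{d/\log d})$?

**Open Problem 2.** For four symbols and fixed $R$, is the exponent of order $d/R^2$ or $d\log R/R^2$? Theorem 1.4 leaves this gap.

**Open Problem 3.** Is $\mathrm{cost}(Q)\le\mathrm{poly}(d,N(Q))$ for nonconvex $Q$ as well?

### 1.4 Related Work

**Restricted queries.** The closest work is [HMVZ26], which treats $Q=X$ and $Q=\mathbb R^d$. Goldberg and Kwek [GK00] study the precision of queries for polytopes with rational coefficients. Awasthi, Feldman, and Kanade [AFK13] restrict queries to Hamming neighborhoods of examples. Wang and Dughmi [WD26] give teaching sets of size $d2^d$ for finite samples labeled by halfspaces on $[0,1]^d$.

**Point location and comparisons.** Our four-symbol learner follows the inference method of Kane, Lovett, Moran, and Zhang [KLMZ17]. It reuses their pigeonhole argument for exact comparisons and adds the treatment of approximate ones. Theorem 1.5 uses radial isotropy as in [HKLM20]; see also [KPSV26]. Our addition there is to keep the queries in the box.

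**Approximation by polytopes.** The use of $\varepsilon$-nets to construct approximating polytopes is standard [Cla93, Nas19]. For the cube itself, the scale $\sqrt{d/\log d}$ and the use of random signs are familiar from [KN08]. Our proof of Theorem 1.3 combines the squared cosine, which classically minimizes Fisher information on an interval, with a slab-by-slab argument in the style of Šidák's inequality [Šid67].

## 2 Preliminaries

**Notation.** Write $D=d+1$ and $\bar x=(x,1)\in\mathbb R^D$. We regard an affine function $\ell$ as a linear form on $\mathbb R^D$. If $Q$ is convex, every nonzero nonnegative combination $u$ of vectors $\bar y$ with $y\in Q$ is a positive multiple of some $\bar z$ with $z\in Q$. To *query $u$* means to query this $z$, which reveals whether $\ell(u)\ge0$. We make the usual measurability assumptions on learners.

**Fact 2.1 ($\varepsilon$-Nets [HW87, BEHW89]).** *Let $\mu$ be a probability measure on $\mathbb R^n$ and $0<\gamma\le1/2$. With positive probability, a sample of $O(n\gamma^{-1}\log\gamma^{-1})$ points from $\mu$ meets every open or closed halfspace of mass at least $\gamma$.*

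**Fact 2.2 (Integrality).** *Let $R\ge1$ and $\Delta=RD^{(D+2)/2}$. If $G\subseteq X$ and $z\in\mathrm{aff}(G)\cap[-R,R]^d$, then every affine $f$ satisfies $|f(z)|\le\Delta\max_G|f|$.*

*Proof.* Write $\bar z=\sum_ic_i\bar x_i$ for at most $D$ affinely independent points $x_i\in G$. By Cramer's rule, $|c_i|$ is a ratio of volumes of parallelepipeds. The numerator is at most $RD^{D/2}$. The denominator is the square root of a positive integer Gram determinant, so it is at least $1$. ∎

## 3 Characterization of Learnability

In this section, we prove the two parts of Theorem 1.1.

### 3.1 Learnability Implies Small Enclosures

Fix an optimal learner and give it one extra example, which it ignores. It then makes at most $k=\mathrm{cost}(Q)+1\le2\,\mathrm{cost}(Q)$ oracle calls. Fix an affine subspace $A=\{f_1=\dots=f_r=0\}$ with $G=X\cap A\ne\emptyset$.

**Hiding the Subspace.** For affine $g$, let $h_g$ label $z$ by the sign of the first nonzero entry of
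$$\big(f_1(z),\dots,f_r(z),g(z)\big),$$
with a positive label if all entries vanish. On $A$, the target $h_g$ is $\{g\ge0\}$. Outside $A$, it does not depend on $g$.

The learner's guarantee holds for the target $h_g$. Indeed, at each fixed point, $h_g$ agrees with the halfspace $\{\sum_i\theta^if_i+\theta^{r+1}g\ge0\}$ for all small $\theta>0$. For a fixed sample and random seed, the two targets therefore eventually agree on $X$ and produce the same run. By Fatou's lemma, the failure probability against $h_g$ is at most $1/8$.

**A Reference Run.** Let $\mathcal D$ be a distribution on $G$, and run the learner against $h_1$, where $g\equiv1$. Let $Z$ be the set of its examples and queries that lie in $A$, and let $H$ be its output. Define
$$G_{\mathcal D}=\{x\in G:\Pr(x\in H)\ge1/2\}.$$
The expected missed mass is at most $\varepsilon+\delta=1/4$, so $\mathcal D(G_{\mathcal D})\ge1/2$.

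Suppose $x\in G_{\mathcal D}$ and $g(x)<0$. We claim that
$$\Pr\big(x\in H\text{ and }g\ge0\text{ on }Z\big)\le1/8. \tag{1}$$
The argument is the change of measure used for uniform success in [HMVZ26]. If $\mathcal D(g\ge0)=0$, the event has probability zero. Otherwise, compare with the run against $h_g$ under $\mathcal D$ conditioned on $g\ge0$. Every sample and seed in the event produces the same run there, and that run has the false positive $x$. Each such sample is at least as likely under the conditioned distribution. This proves (1).

It follows that $Z$ meets $\{g<0\}$ with probability at least $3/8$. Let $\mu_{\mathcal D}$ be the law of a uniformly random element of $Z$. Then $\mu_{\mathcal D}(g<0)\ge3/(8k)$.

**One Measure for All Points.** There are finitely many possible sets $G_{\mathcal D}$, and every distribution on $G$ gives one of them mass at least $1/2$. By the minimax theorem, there is a finitely supported random choice of $\mathcal D$ under which each $x\in G$ lies in $G_{\mathcal D}$ with probability at least $1/2$.

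Let $\mu$ be the corresponding mixture of the measures $\mu_{\mathcal D}$. It is concentrated on $Q\cap A$, and it gives mass at least $3/(16k)$ to every open halfspace that meets $G$.

Fact 2.1 yields a set $Y\subseteq Q\cap A$ of size $O(dk\log(2k))$ that meets all these halfspaces. By separation, $G\subseteq\mathrm{conv}(Y)$. Hence $N(Q)=O(dk\log(2k))$. Either $k\ge2^d\ge N(Q)$ or $\log(2k)=O(d)$, and Part 1 follows in both cases. ∎

### 3.2 Small Enclosures Imply Learnability

Let $N=N(Q)$ and $\eta=1/(3N\Delta)$, with $\Delta$ as in Fact 2.2.

Call an affine function a *candidate* if it is nonzero on $X$, strictly positive on every query answered positively, and strictly negative on every other query. Adding a sufficiently small positive constant to the target gives a candidate with the same labels on $X$. So it is safe to label a point once all candidates agree on its sign.

**One Round.** Let $G\subseteq X$ be the set of points not yet labeled. Choose $Y\subseteq Q\cap\mathrm{aff}(G)$ with $|Y|\le N$ and $G\subseteq\mathrm{conv}(Y)$, and query all of $Y$. If the answers agree, all of $G$ is labeled and we stop.

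Otherwise, let $y^+$ and $y^-$ be the sums of $\bar y$ over the positive and the negative points of $Y$. For a candidate $\ell$, put
$$\alpha=\ell(y^+)>0\qquad\text{and}\qquad\beta=-\ell(y^-)>0.$$
Then $-\beta\le\ell\le\alpha$ on $\mathrm{conv}(Y)$.

Query $y^++y^-$. The definition of a candidate is symmetric under exchanging signs, so we may assume the answer shows $\beta<\alpha$. Next query $\eta^2y^++y^-$ to distinguish the two cases below. In each case we show that, at the end of the round, every candidate satisfies
$$|\ell(x)|\le2\eta\alpha\quad\text{for every point }x\in G\text{ that is still unlabeled}. \tag{2}$$

**Case A ($\beta<\eta^2\alpha$).** For each positive $y\in Y$, query $\eta\bar y+y^-$. Call $y$ *large* if the answer is positive, that is, if $\ell(y)>\beta/\eta$.

Write $x\in G$ as a convex combination of $Y$. If the large points have total weight at least $\eta$, then every candidate satisfies $\ell(x)>\beta-\beta=0$, so $x$ is labeled. Otherwise
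$$-\beta\le\ell(x)\le\eta\alpha+\beta/\eta,$$
which gives (2).

**Case B ($\eta^2\alpha<\beta<\alpha$).** Choose an affine basis $x_1,\dots,x_j$ of $G$ from among its points. For each $u\in\{y^+,\ y^++\bar x_1,\dots,y^++\bar x_j\}$, we have $0<\ell(u)/\beta<2/\eta^2$. Binary search with the queries $u+ty^-$ locates this ratio in an interval of length $\eta/(2\Delta)$.

Let $\ell$ and $\ell'$ be two remaining candidates, and put $\beta'=-\ell'(y^-)$. The function $\ell/\beta-\ell'/\beta'$ has absolute value at most $\eta/\Delta$ on the basis. By Fact 2.2, it has absolute value at most $\eta$ on $G$. If $\ell$ and $\ell'$ differ in sign at $x$, then $|\ell(x)|\le\eta\beta$. This gives (2).

**Progress.** Some $y\in Y$ has $\ell(y)\ge\alpha/N$. If the unlabeled points still spanned $\mathrm{aff}(G)$, then (2) and Fact 2.2 would give $\ell(y)\le2\eta\Delta\alpha<\alpha/N$. So the dimension of the unlabeled set drops in each round, and there are at most $d+1$ rounds.

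A round uses $O(N+d\log(N\Delta))$ queries. Since $N\le2^d$, Part 2 follows. ∎

## 4 Proofs of Remaining Results

### 4.1 Proof of Theorem 1.3 (Few Facets Give Small Enclosures)

Discard any zero forms. A vertex of $B$ is determined by its tight constraints, so $B$ has at most $3^m$ vertices. For $R<7$ this is at most $e^{54m/R^2}$, and the vertices serve as $Y$. Assume from now on that $R\ge7$.

Let $\varphi(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and $\varphi(s)=0$ elsewhere. This is an even log-concave probability density. Let $\mu$ be the probability measure on $B$ with density proportional to
$$\Phi(u)=\prod_{i=1}^m\varphi(a_i(u)).$$

**Lemma 4.1 (Shifts Are Cheap).** *Let $0<t\le1/3$ and $\kappa=\sin^2(\pi t/2)$. For every convex set $E$ with $E=-E$ and every $v\in tB$,*
$$\mu(E+v)\ge(1-2\kappa)^m\mu(E).$$

*Proof.* Put $\psi=\max(\varphi-\kappa,0)$. For $|a|\le t$, the identity $\cos(x+y)\cos(x-y)=\cos^2x-\sin^2y$ gives
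$$\sqrt{\varphi(s+a)\varphi(s-a)}=\max\big(\varphi(s)-\sin^2(\pi a/2),\,0\big)\ge\psi(s). \tag{3}$$
Both sides of the equality vanish when $|s|+|a|>1$. Taking $a=t$ shows that $\psi$ is log-concave. Also, $\int\psi\ge1-2\kappa$.

By symmetry, the AM–GM inequality, and (3),
$$\int_E\Phi(u+v)\,du=\int_E\frac{\Phi(u+v)+\Phi(u-v)}2\,du\ \ge\int_{E\cap B}\prod_i\psi(a_i(u))\,du .$$

We compare the last integral with $\int_{E\cap B}\Phi$ by changing one factor at a time from $\varphi$ to $\psi$. At step $i$, the product of the other factors and the indicator of $E\cap B$ is even, log-concave, and integrable. By Prékopa's theorem [Pré73], its marginal $\omega$ along $a_i$ is even and log-concave. Hence $\omega$ is nonincreasing in $|s|$.

The ratio $\psi/\varphi$ is also nonincreasing in $|s|$ on $(-1,1)$. Chebyshev's integral inequality for the density $\varphi$ therefore gives
$$\int\psi\,\omega\ \ge\ \Big(\int\psi\Big)\Big(\int\varphi\,\omega\Big)\ \ge\ (1-2\kappa)\int\varphi\,\omega .$$
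Applying this $m$ times proves the lemma. ∎

Take $t=2/R$. Then $2\kappa\le2\pi^2/R^2\le1/2$, so $(1-2\kappa)^m\ge e^{-40m/R^2}$.

Let $w$ be a linear form with $\max_Bw=1$, attained at $x\in B$. Put $E=\{|w|<1/R\}$. If $\mu(E)\le1/2$, then symmetry gives $\mu(w\ge1/R)\ge1/4$. Otherwise, apply Lemma 4.1 to $E+tx\subseteq\{w\ge1/R\}$. In both cases,
$$\mu(w\ge1/R)\ge\tfrac14e^{-40m/R^2}.$$

By Fact 2.1, some $Y_0\subseteq B$ of size $O(n\,e^{41m/R^2})$ meets all these halfspaces. Let $Y=RY_0$. Then $\max_Yw\ge\max_Bw$ for every linear form $w$, so $B\subseteq\mathrm{conv}(Y)$. ∎

### 4.2 Proof of Theorem 1.2 (Boxes)

**Lower Bound.** Suppose $X\subseteq\mathrm{conv}(Y)$ with $Y\subseteq[-R,R]^d$. For each $v\in X$, some $y\in Y$ has $\langle y,v\rangle\ge d$. By Hoeffding's inequality, a fixed $y$ satisfies this for at most an $e^{-d/(2R^2)}$ fraction of $X$. Therefore
$$|Y|\ge e^{d/(2R^2)}, \tag{4}$$
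and Theorem 1.1(1) applies.

**Upper Bound.** For $R<3$, query all of $X$. For $R>3d$, use the smaller box of radius $3d$. So assume $3\le R\le3d$.

Let $A=x_0+L$ be an affine subspace of positive dimension with $x_0\in X$, and let $B=L\cap[-1,1]^d$. Then $X\cap A\subseteq x_0+2B$. Apply Theorem 1.3 to $B$ with factor $(R-1)/2\ge R/3$, obtaining $Y$. The set $x_0+2Y$ lies in $A\cap[-R,R]^d$ and encloses $X\cap A$. Thus $N([-R,R]^d)=O(d\,e^{486d/R^2})$, and Theorem 1.1(2) applies. ∎

### 4.3 Proof of Theorem 1.4 (Alphabets)

For the lower bound in Part 1, take the section $x_{2i-1}=-x_{2i}$ for $i\le\lfloor d/2\rfloor$. On this section, each paired coordinate of a point of $\Gamma^d$ has absolute value at most $R$. Project onto one coordinate from each pair, and apply (4) in dimension $\lfloor d/2\rfloor$ together with Theorem 1.1(1).

#### 4.3.1 Learning with Four Symbols

We now prove the upper bound in Part 1, which also gives sufficiency in Part 2. If $R\le9$, query all of $X$. Otherwise, put $\rho=2/(R-1)<1/4$.

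For $x,x'\in X$, the point $x+(x-x')/\rho$ lies in $\{\pm1,\pm R\}^d$. It is positive exactly when
$$\ell(x')\le(1+\rho)\,\ell(x). \tag{5}$$

Let $T$ be a set of positive points of $X$. Consider the affine functions that are nonnegative on $T$ and give the same answers as $\ell$ to (5) on all ordered pairs from $T$. Let $I(T)$ be the set of points of $X$ at which all these functions are nonnegative. Then $I(T)$ contains $T$, contains no negative point, and grows with $T$.

Call $T$ *independent* if $x\notin I(T\setminus\{x\})$ for every $x\in T$.

**Fact 4.2 ([Alo09]).** *An $n\times n$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $\sigma$, where $n^{-1/2}\le\sigma<1/4$, has rank $\Omega\big(\log n/(\sigma^2\log(1/\sigma))\big)$.*

**Lemma 4.3.** *Every independent set has size at most $n_0=\mathrm{poly}(d)\,e^{O(d\log R/R^2)}$.*

*Proof.* Partition an independent set $T$ into buckets as follows. Choose a remaining point $x$ with the least value of $\ell$ as a *leader*. Put every remaining $x'$ satisfying (5) in its bucket, and repeat.

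*There are few buckets.* This part is the argument of [KLMZ17]. Let $x_0,\dots,x_k$ be the leaders in order, and put $\delta_i=x_i-x_{i-1}$. The subset sums of the $\delta_i$ take at most $(2k+1)^d$ values. If $2^k>(2k+1)^d$, two of them coincide. Thus $\sum_{i\le j}c_i\delta_i=0$ for some $j$, with $c_i\in\{0,\pm1\}$ and $c_j=1$. It follows that
$$x_j=x_0+\sum_{i<j}(1-c_i)\,\delta_i .$$
Every function $\ell'$ in the definition of $I(T\setminus\{x_j\})$ satisfies $0\le\ell'(x_0)\le\dots\le\ell'(x_{j-1})$. Hence $\ell'(x_j)\ge0$, contradicting independence. So $k=O(d\log d)$.

*Each bucket is small.* Every ordered pair in a bucket $T'$ satisfies (5). By independence, each $x\in T'$ has an affine function $\ell_x$ with $\ell_x(x)<0$ whose values on $T'\setminus\{x\}$ lie in $[b_x,(1+\rho)b_x]$ for some $b_x\ge0$. Consider the matrix
$$\left(\frac{b_x-\ell_x(x')}{b_x-\ell_x(x)}\right)_{x,x'\in T'} .$$
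It has rank at most $d+1$, unit diagonal, and off-diagonal entries of absolute value at most $\rho$. Apply Fact 4.2 with $\sigma=\max\{\rho,1/(5\sqrt d)\}$. We obtain
$$|T'|\le\max\big\{25d,\ e^{O(d\sigma^2\log(1/\sigma))}\big\},$$
which proves the lemma. ∎

The learner draws $m$ examples, queries all ordered pairs, and outputs $I$ of the sample.

Among any $m+1$ examples, those not inferred from the others are distinct and form an independent set. By symmetry, the expected missed mass is at most $n_0/(m+1)$. By Markov's inequality, $m=\lceil n_0/(\varepsilon\delta)\rceil$ examples and $m^2$ queries suffice. ∎

#### 4.3.2 Bounded Alphabets Need Reach $\Omega(\sqrt d)$

**Lemma 4.4.** *Fix integers $k,r\ge2$. Put $K=4k^2$ and $c=1/(4\sqrt{k+1})$. For all sufficiently large $d$, every alphabet with at most $k$ symbols and reach $R\le c\sqrt d/(Kr)$ satisfies $N(\Gamma^d)\ge(c\sqrt d)^r/K$.*

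This gives necessity in Part 2. If $R(\Gamma_d)/\sqrt d\to0$ along a subsequence, the lemma applies along it for every $r$. Theorem 1.1(1) then rules out every polynomial bound.

*Proof.* Change coordinates by $x\mapsto(x+\mathbf 1)/2$, so that the cube becomes $\{0,1\}^d$. Let $\Gamma_0$ be the set of transformed symbols $a$ for which $1-a$ is also a transformed symbol. Then $|\Gamma_0|\le k$ and $\Gamma_0\subseteq[-R,R]$.

An *atom* of a signed measure is a point of nonzero mass. Call a signed measure *sparse* if it has at most $K$ atoms.

**Forcing Sparsity.** Every finite set $T$ has a family $\mathcal F_T$ of at most $(k+1)|T|$ subsets, including all singletons, with the following property: if a signed measure on $T$ gives every member of $\mathcal F_T$ a mass in $\Gamma_0$, then it is sparse.

Indeed, the singletons leave at most $k^{|T|}$ possible measures. Fix one with more than $K$ atoms. By the Erdős–Littlewood–Offord inequality [Erd45], the mass of a uniformly random subset equals any given number with probability at most $1/\sqrt K$. So this mass lies in $\Gamma_0$ with probability at most $1/2$. Since $k^{|T|}2^{-k|T|}<1$, some choice of $k|T|$ further subsets excludes all such measures.

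**The Section.** Let $n=2^t$ be the largest power of two with $4(k+1)n^2\le d$, so that $n\ge c\sqrt d$. Let $\Omega$ be the set of polynomials of degree less than $r$ over $\mathbb F_n$. Using a fixed basis of $\mathbb F_n$ over $\mathbb F_2$, describe each $v\in\Omega$ by $rt$ input bits.

For $z\in\mathbb F_n$, each of the $t$ bits of $v(z)$ is a parity of input bits. Fix a circuit of binary XOR gates that computes them. Its set $W_z$ of wires, including the inputs, has size at most $2rt^2$.

A *view* is a map on $\Omega$ of one of two kinds:

- an evaluation $v\mapsto v(z)$;
- the tuple of values of a set $U\subseteq W_z$ of at most $2K^2$ wires.

For each view $\phi:\Omega\to T$ and each $F\in\mathcal F_T$, introduce the two Boolean coordinates $\mathbf 1\{\phi(v)\in F\}$ and $\mathbf 1\{\phi(v)\notin F\}$. For fixed $k$ and $r$, the number of coordinates is at most
$$2(k+1)n^2+n(\log n)^{O(1)},$$
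which is at most $d$ when $d$ is large. Pad with zeros to obtain $e(v)\in\{0,1\}^d$, and let $A=\mathrm{aff}\{e(v):v\in\Omega\}$.

Fix a legal query $y\in A$, and write $y=\sum_v\mu(v)e(v)$ for a signed measure $\mu$ of total mass $1$. Complementary coordinates of $y$ sum to $1$, so they lie in $\Gamma_0$. Hence the image of $\mu$ under every view is sparse and has masses in $\Gamma_0$.

**From Local to Global Sparsity.** We show that there is one sparse measure $\nu$ on $\Omega$, with masses in $\Gamma_0$, that has the same image as $\mu$ under every evaluation. The argument is a discrete analogue of flat extension for moment problems [CF96].

We will use a uniqueness property. Two sparse measures on a Boolean cube are equal if their marginals on all sets of at most $2K$ coordinates are equal. This holds because at most $2K$ coordinates separate all their atoms.

Fix $z$, and write $\mu_U$ for the image of $\mu$ on the wires $U\subseteq W_z$. Start with $U=\emptyset$. While adding at most $2K$ wires increases the number of atoms of $\mu_U$, add them. This happens at most $K-1$ times, so $|U|\le2K(K-1)$ throughout, and every set considered is a view.

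At the end, let $U'\subseteq W_z$ have at most $2K$ wires. Each atom of $\mu_U$ extends to at least one atom of $\mu_{U\cup U'}$, and the number of atoms does not increase. So each atom has exactly one extension, of the same mass, and there are no other atoms.

These extensions are compatible under restriction. Each atom of $\mu_U$ thus determines one assignment to all of $W_z$. Atoms of an image measure are values taken on $\Omega$. Taking $U'$ to be the three wires of a gate therefore shows that the assignment satisfies that gate. So the assignment comes from a polynomial in $\Omega$.

Give each such polynomial the mass of its atom. This defines a sparse measure $\nu_z$ on $\Omega$ that agrees with $\mu$ on every set of at most $2K$ wires of $W_z$. By uniqueness on the input bits, $\nu_z=\nu$ does not depend on $z$. By uniqueness on the bits of $v(z)$, the measures $\nu$ and $\mu$ have the same image under $v\mapsto v(z)$.

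**Counting.** For $u\in\Omega$, let $g_u$ be the linear form that sums, over all $z$, the coordinates $\mathbf 1\{v(z)=u(z)\}$. Then $g_u(e(u))=n$. Distinct polynomials in $\Omega$ agree at fewer than $r$ points. So if $u$ is not an atom of $\nu$, then
$$g_u(y)=\sum_v\nu(v)\,\big|\{z:v(z)=u(z)\}\big|<KRr\le n .$$
Each legal query in $A$ thus satisfies $g_u\ge n$ for at most $K$ polynomials $u$. An enclosure must contain such a query for each of the $n^r$ polynomials. Its size is therefore at least $n^r/K$. ∎

### 4.4 Proof of Theorem 1.5 (The Solid Cube)

Using a smaller box if necessary, assume $5\le R\le5d$. A point is *certified* if every affine function consistent with the answers so far is nonnegative on it.

**Fact 4.5 (Radial Isotropy [Bar98, For02]; see [DR24, Theorem 1.2]).** *Suppose finitely many nonzero vectors span a space $V$ of dimension $v$, and no subspace of dimension $j$ contains more than a $j/v$ fraction of them. Then $V$ has a Euclidean norm such that, for every linear form $f$, the average of $f(u/\|u\|)^2$ over these vectors is at least $\|f\|^2/(2v)$.*

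**Lemma 4.6.** *Given a finite set $S\subseteq[-1,1]^d$ of positive points, one can certify at least $|S|/(4D)$ of them with $O(d\,e^{O(d/R^2)}+d\log d)$ queries in $[-R,R]^d$.*

*Proof.* Choose a nonzero subspace $V\subseteq\mathbb R^D$ maximizing $|S'|/\dim V$, where $S'=\{x\in S:\bar x\in V\}$. Put $v=\dim V$. Then $|S'|\ge v|S|/D$, and Fact 4.5 applies to the vectors $\bar x$ with $x\in S'$.

Write $\hat x=\bar x/\|\bar x\|$, and let $c_0$ be the average of the $\hat x$ over $S'$. For every linear form $f$ on $V$ that is nonnegative on these vectors, the second-moment bound gives:

- (a) $f(c_0)\ge\|f\|/(2D)$;
- (b) at least $|S'|/(4v)\ge|S|/(4D)$ points satisfy $f(\hat x)\ge\|f\|/(2\sqrt v)\ge\|f\|/(2D)$.

Scale the norm so that the last coordinate $\tau$ has $\|\tau\|=1$. Define $c\in\mathrm{conv}(S')$ by $\bar c=c_0/\tau(c_0)$. By (a),
$$\|\bar c\|\le2D\qquad\text{and}\qquad\ell(c)\ge\|\ell\|/(2D).$$
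By (b) applied to $\tau$, the set $S''=\{x\in S':\|\bar x\|\le2D\}$ has at least $|S|/(4D)$ points.

**Enclosing $S''$.** Let $f_1,\dots,f_v$ be orthonormal coordinates on $V$, and define
$$B=\{u\in[-1,1]^d:\ (u,0)\in V,\ |f_j(u,0)|\le2D\ \ \forall j\}.$$
This set is cut out of a subspace by at most $2d+1$ symmetric constraints, and $S''\subseteq c+2B$. Apply Theorem 1.3 with factor $(R-1)/4$ to obtain $Y$. If $B=\{0\}$, take $Y=\{0\}$.

Query $c+2y$ for every $y\in Y$. If all answers are positive, then $S''$ is certified and we are done.

**Using a Negative Point.** Otherwise, take $y$ with $\ell(c+2y)<0$, and query $z=c+4y\in[-R,R]^d$. We have $\ell(z)=2\ell(c+2y)-\ell(c)<-\ell(c)$ and $\|\bar z\|\le2RD^2$. So $\beta=-\ell(z)$ satisfies
$$\|\ell\|/(2D)<\beta\le2RD^2\|\ell\| .$$

Choose a basis $u_1,\dots,u_v$ of maximum volume among the vectors $\hat x$. By Cramer's rule, every $\hat x$ has coefficients in $[-1,1]$ in this basis.

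Each ratio $\ell(u_j)/\beta$ lies in $[0,2D)$. Query $u_j+t\bar z$ at both endpoints of this range, and then use binary search to locate the ratio in an interval of length $1/(8RD^4)$. Every consistent $\ell'$ now satisfies
$$\left|\frac{\ell'(\hat x)}{-\ell'(z)}-\frac{\ell(\hat x)}\beta\right|\le\frac1{8RD^3}\qquad\text{for all }x\in S'.$$
The points given by (b) for $f=\ell$ have $\ell(\hat x)/\beta\ge1/(4RD^3)$. They are therefore certified. ∎

**Completing the Proof.** Draw $m$ examples and apply Lemma 4.6 repeatedly to the uncertified ones. After $O(d\log m)$ rounds, all are certified. The total number of queries is at most
$$q=\mathrm{poly}(d)\,e^{O(d/R^2)}\log m .$$
Output the set of all certified points. It has no false positives.

The consistent functions form a nonempty cone whose closure is obtained by making the strict inequalities weak. By Farkas' lemma, $x$ is therefore certified exactly when $\bar x$ lies in the cone generated by the positive queries and the negatives of the negative queries.

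On any finite set, a cone with $q$ generators agrees with a polytope having at most $q+1$ vertices. Such polytopes in $\mathbb R^D$ have VC dimension at most $8D^2(q+1)\log_2(q+1)$ [Kup20]. Since the output contains the whole sample, the standard VC bound [BEHW89] gives the required coverage once
$$m\ge\frac{C'}\varepsilon\Big(d^2q\log q\,\log\frac2\varepsilon+\log\frac2\delta\Big)$$
for an absolute constant $C'$. As $q$ grows only logarithmically with $m$, this holds with the stated numbers of examples and queries. ∎

## References

- [AFK13] P. Awasthi, V. Feldman, V. Kanade. Learning using local membership queries. COLT, 2013.
- [Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- [Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- [Bar14] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
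- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BL92] E. Baum, K. Lang. Query learning can work poorly when a human oracle is used. IJCNN, 1992.
- [CF96] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. AMS*, 1996.
- [Cla93] K. Clarkson. Algorithms for polytope covering and approximation. WADS, 1993.
- [DR24] D. Dadush, A. Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799.
- [Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- [GK00] P. Goldberg, S. Kwek. The precision of query points as a resource for learning convex polytopes with membership queries. COLT, 2000.
- [HKLM20] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: learning halfspaces almost optimally. FOCS, 2020.
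- [HMVZ26] S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840.
- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- [KLMZ17] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
- [KN08] S. Khot, A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 2008.
- [KPSV26] A. Klivans, S. Patel, K. Stavropoulos, A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005.
- [Kup20] A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. arXiv:2004.04841.
- [Nas19] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.*, 2019.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
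- [Šid67] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- [Val84] L. Valiant. A theory of the learnable. *Commun. ACM*, 1984.
- [WD26] G. Wang, S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241.
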